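# Softmax regression on correlated Gaussian mixtures with *many* classes – exact risk analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study ridge-regularized softmax regression on a balanced mixture of $k$ Gaussians in dimension $d$, with random class means and general covariances for the means and the noise. Exact learning curves for this estimator are known when $k$ is fixed. We determine them for every $k$ up to $\exp(d^c)$, where $c>0$ is an absolute constant, when the sample size $n$ is comparable to the number of parameters. In particular, the classes may vastly outnumber the features. Up to a polynomially small error, the training objective, the test cross-entropy, and the test accuracy of every class are given by the unique solution of six scalar equations. For uncorrelated features and means of squared length $2S\log k$ with $S>1$, the accuracy jumps from $0$ to $1$ at $n=dk/(2S(S-1)\log k)$. The location of the jump is the same over a wide range of ridge parameters, and no classifier succeeds below it.

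**Index Terms: Softmax regression; Many classes; Gaussian mixtures; Gaussian comparison; Exact asymptotics.**

## 1 Introduction

The risk of many convex estimators can be computed exactly when the number of samples is proportional to the number of parameters. A standard route starts from Gordon's inequality [1] and uses convex duality to make it tight [2, 3]. The training problem, which contains a Gaussian matrix, is replaced by a *random dual* that contains only Gaussian vectors. This gives the learning curves of binary logistic regression on Gaussian mixtures [4, 5].

Multiclass problems are harder, because the same data matrix multiplies $k$ different weight vectors. Least squares classifiers were analyzed in [6], and the cross-entropy loss in [7, 8, 9, 10]. These analyses hold $k$ fixed while the dimension grows.

Many softmax layers are far from that regime. An ImageNet classifier has about as many classes as features. The output layer of a language model or a face recognition system has many more classes than features. Whether the exact theory extends to such sizes has, to our knowledge, remained open.

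We settle this question for balanced mixtures with random means. We identify a random dual with six scalar parameters and prove that it describes softmax regression for all $k$ from $2$ to $\exp(d^c)$.

## 2 Many-class Gaussian mixtures — mathematical setup

There are $k\ge2$ classes with $N$ training samples each, so $n=Nk$. Sample $i$ has label $y_i$ and features

$$x_i=\mu_{y_i}+\Sigma^{1/2}z_i\in\mathbb R^d.\tag{1}$$

Let $M\in\mathbb R^{k\times d}$ have rows $\mu_c^T$. Thus (1) is a factor model with $k$ one-hot factors and loadings $M$. A matrix $W\in\mathbb R^{d\times k}$ with columns $W_c$ assigns $x$ to the class maximizing $W_c^Tx$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms. The largest absolute entry is $\|\cdot\|_{\max}$, and the sum of the absolute entries is $\|\cdot\|_1$. We set $P=I_k-\mathbf 1\mathbf 1^T/k$.

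### 2.1 Few versus many classes

The test performance of $W$ depends on the $k\times k$ matrices $MW$ and $W^T\Sigma W$. For fixed $k$ one shows that they converge, and the choice of norm is immaterial.

For large $k$ the norm matters. In our model, $\mathbb E\,W^T\Sigma W$ is a multiple of $P$ and has rank $k-1$, whereas $W^T\Sigma W$ has rank at most $d$. When $k\gg d$, its relative distance from its mean is therefore at least $1-o(1)$ in operator, Frobenius, and nuclear norm. We will show that the *entries* still concentrate, and that the geometry of the softmax loss makes this sufficient.

### 2.2 Ingredients of the problem

#### 2.2.1 Statistics

The vectors $z_i\sim\mathcal N(0,I_d)$ and $\mu_c\sim\mathcal N(0,\Omega/d)$ are all independent. The matrices $\Sigma,\Omega\succeq0$ are deterministic and need not commute. A test point follows (1) with the same means and fresh noise.

#### 2.2.2 Estimator

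With $\ell_y(s)=\log\sum_ce^{s_c}-s_y$, the estimator $\hat W$ minimizes

$$L(W)=\frac1n\sum_{i=1}^n\ell_{y_i}(W^Tx_i)+\frac{\lambda}{2(k-1)}\|W\|_F^2.\tag{2}$$

Given the means and the training data, $\mathrm{Acc}_y$ is the probability that $\hat W$ correctly classifies a test point of class $y$, and $\mathrm{CE}_y$ is its expected loss on that point.

#### 2.2.3 Dimensions

Since $\hat W\mathbf 1=0$, there are $d(k-1)$ free parameters. Put

$$\alpha=\frac{n}{d(k-1)},\qquad \nu=\frac n{k-1}=\alpha d,\qquad\text{so that } N\le\nu\le2N.$$

Throughout, we assume that some $K\ge2$ satisfies

$$\max\Big\{\alpha,\ \frac1\alpha,\ \lambda,\ \frac1\lambda,\ \|\Sigma\|,\ \|\Omega\|,\ \frac d{\operatorname{tr}\Sigma},\ \log k\Big\}\le K,\qquad d\ge K^{C_0},\tag{3}$$

where $C_0$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants that may change from line to line. Our final errors are at most $K^Cd^{-1/8}$, so they vanish when $K=d^c$ for a small absolute $c>0$.

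### 2.3 Related literature and our contributions

The closest result is that of Loureiro et al. [7]. They characterize convex classifiers on Gaussian mixtures, including softmax regression, by matrix fixed point equations. They allow more general means, covariances, and class proportions than we do, but $k$ is fixed. The number of classes is also fixed in [8, 9, 10].

Gordon-type comparisons have been extended to sums of several Gaussian bilinear forms [11, 12], at a cost exponential in the number of forms. They have also recently been extended to matrix variables [13, 14]. As far as we know, none of these results determines the risk of (2) when $k$ is comparable to $d$ or larger.

Growing $k$ has been studied with other aims. Generalization bounds with mild dependence on $k$ appear in [15], and separation conditions for many Gaussian classes in [16]. When features greatly outnumber samples, multiclass margin maximization can coincide with least squares interpolation [17]. The success of that interpolator is characterized at the level of polynomial exponents in [18]. In our setting the classifier has no such closed form.

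Our main results are Theorem 1 and Corollary 1, which give the exact risk under (3). Corollary 2 derives a sharp sample size threshold and shows that it is optimal among all classifiers.

Three known ideas enter the proof. The first is the comparison of a convex program with a random dual [1, 2, 3]. The second is interpolation along a path defined by a differential equation, as in the sum rules of Guerra [19] and the adaptive method of Barbier and Macris [20]. The third is that the Hessian of log-sum-exp has summable entries, which underlies the comparison of Gaussian maxima in [21, 22]. We show that this summability survives the optimization over all weights, and that class symmetry and a self-bounding argument give the entrywise concentration needed to use it.

## 3 Precise risk analysis

### 3.1 Risk of softmax regression via a random dual

The argument has four steps.

#### 1) Algebraic properties of the loss

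Let $\ell_y^*$ be the convex conjugate of $\ell_y$. For $v>0$, the Moreau envelope is

$$\ell_y^v(s)=\min_{\tilde s}\Big\{\ell_y(\tilde s)+\frac{|s-\tilde s|^2}{2v}\Big\}=\max_u\Big\{\langle u,s\rangle-\ell_y^*(u)-\frac v2|u|^2\Big\},\tag{4}$$

and $\ell_y^0=\ell_y$. It satisfies $0\le\ell_y^v\le\ell_y$ and is unchanged by adding multiples of $\mathbf 1$ to $s$.

**Lemma 1** (Geometry of the loss). *The function $\ell_y^v(s)$ is smooth in $(s,v)$ for $v\ge0$. Let $u$ and $D$ be its gradient and Hessian in $s$. Then $\partial_v\ell_y^v=-|u|^2/2$ and*

$$u=\nabla\ell_y(s-vu)=p-e_y,\qquad p=\operatorname{softmax}(s-vu).$$

*Moreover,*

$$\|u\|_1\le2,\qquad |u|^2\le2,\qquad D\mathbf 1=0,\qquad 0\preceq D\preceq\operatorname{diag}(p),\qquad\|D\|_1\le2+4v.$$

*Proof.* The minimizer in (4) solves $\tilde s+v\nabla\ell_y(\tilde s)=s$. The implicit function and envelope theorems give smoothness and the first derivatives. With $J=\operatorname{diag}(p)-pp^T$, they also give

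$$D=J(I+vJ)^{-1}=J-vJ(I+vJ)^{-1}J.$$

The last bound follows from $\|J\|_1\le2$ and the general inequality

$$\|ABA\|_1\le\|A\|_1^2\|B\|_{\max}\le\|A\|_1^2\|B\|.\tag{5}$$

The other claims are immediate. ∎

#### 2) The random dual and its solution

Let $\mu\sim\mathcal N(0,\Omega/d)$, $g\sim\mathcal N(0,I_d)$, and $\xi\sim\mathcal N(0,I_k)$ be independent. For a square integrable $w=w(\mu,g)\in\mathbb R^d$, set

$$\mathsf b(w)=\mathbb E\,\mu^Tw,\qquad\mathsf s(w)=(\mathbb E\,w^T\Sigma w)^{1/2},\qquad\mathsf g(w)=\nu^{-1/2}\,\mathbb E\,g^T\Sigma^{1/2}w.$$

The random dual is the min-max problem over $w$ and square integrable $u=u(\xi)\in\mathbb R^k$ with objective

$$\mathcal G(w,u)=\frac\lambda2\mathbb E|w|^2+\mathsf b(w)\,\mathbb Eu_1+\mathsf s(w)\,\mathbb E\langle u,\xi\rangle-\mathsf g(w)(\mathbb E|u|^2)^{1/2}-\mathbb E\ell_1^*(u).$$

Here $w$ represents one class and $u$ represents one sample. We solve this problem through the following system, in which $R=(\lambda I+a\Sigma)^{-1}$, $s=be_1+\sqrt q\,\xi$, and $u=\nabla\ell_1^v(s)$:

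$$\begin{aligned}
b&=-\frac\kappa d\operatorname{tr}(\Omega R),&q&=\frac1d\operatorname{tr}\Big(\Sigma R\Big(\kappa^2\Omega+\frac h\alpha\Sigma\Big)R\Big),&v&=\frac{\operatorname{tr}(\Sigma R)}{\alpha d},\\
\kappa&=\mathbb Eu_1,&h&=\mathbb E|u|^2,&a&=\mathbb E\operatorname{tr}\nabla^2\ell_1^v(s).
\end{aligned}\tag{6}$$

A subscript $*$ marks quantities evaluated at a solution. Define

$$w_*=R_*\big(-\kappa_*\mu+\sqrt{h_*/\nu}\,\Sigma^{1/2}g\big),\qquad L_*=\frac\lambda2\mathbb E|w_*|^2+\mathbb E\ell_1(s_*-v_*u_*),$$

and put $\beta=a_*\sqrt{q_*}$ and $\gamma=v_*\sqrt{h_*}$. By (6) and Gaussian integration by parts,

$$\mathsf b(w_*)=b_*,\qquad\mathsf s(w_*)=\sqrt{q_*},\qquad\mathsf g(w_*)=\gamma,\qquad\mathbb E\langle u_*,\xi\rangle=\beta.\tag{7}$$

**Lemma 2** (Solution of the random dual). *System (6) has exactly one solution with $(\kappa,h,a)\in[-1,0]\times[0,2]\times[0,1]$. It satisfies $\beta,\gamma>0$, $0\le b_*\le K^2$, $v_*\le K^3$, and $K^{-C}\le q_*\le K^C$. For all $w$ and $u$,*

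$$\mathcal G(w_*,u)\le L_*,\qquad\mathcal G(w,u_*)\ge L_*+\frac\lambda2\mathbb E|w-w_*|^2.\tag{8}$$

*Proof.* By Lemma 1, composing the two rows of (6) maps the box continuously into itself. Brouwer's theorem gives a solution. Softmax probabilities are strictly positive, so $-\kappa_*,h_*,a_*,q_*,v_*$ are positive. The upper bounds follow from $\|R_*\|\le1/\lambda$.

For the lower bound on $q_*$, we first bound $|\kappa_*|$ from below. If $b_*>1$, then $|\kappa_*|\ge K^{-2}$. Otherwise, write $u_*=p-e_1$. On the event $\xi_2\ge\xi_1$ we have $\log(p_1/p_2)\le1+2v_*(1-p_1)$, which forces $1-p_1\ge\min\{1/(2v_*),1/9\}$. In both cases $|\kappa_*|\ge K^{-C}$. Since $h_*\ge\kappa_*^2$ and $R_*\succeq I/(2K)$,

$$q_*\ge\frac{\kappa_*^2}{\alpha d}\operatorname{tr}\big((\Sigma R_*)^2\big)\ge K^{-C}.$$

By (7) and the Cauchy–Schwarz and Fenchel inequalities,

$$\mathcal G(w_*,u)\le\frac\lambda2\mathbb E|w_*|^2+\mathbb E\big[\langle u,s_*-v_*u_*\rangle-\ell_1^*(u)\big]\le L_*,$$

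with equality exactly when $u=u_*$ almost surely. Since $\beta>0$, the map $\mathcal G(\cdot,u_*)$ is $\lambda$-strongly convex. Its gradient at $w_*$ is

$$(\lambda I+a_*\Sigma)w_*+\kappa_*\mu-\sqrt{h_*/\nu}\,\Sigma^{1/2}g=0.$$

This proves (8) for every solution.

If a second solution is marked by tildes, then

$$L_*+\frac\lambda2\mathbb E|\tilde w-w_*|^2\le\mathcal G(\tilde w,u_*)\le\tilde L,$$

and the same holds with the roles exchanged. Hence $\tilde L=L_*$, $\tilde w=w_*$, and $\tilde u=u_*$. By (6) and (7), these determine all six scalars. ∎

#### 3) Connecting the training problem to the random dual

Let $v_{\max}=2K^3$. Let $\Theta$ be the set of $\theta=(b,q,v,\kappa,h,a)$ with

$$q\ge0,\qquad 0\le v\le v_{\max},\qquad|\kappa|\le2,\qquad0\le h\le2,\qquad a\ge-\lambda/(2K).$$

Take additional independent standard Gaussians $\xi_i\in\mathbb R^k$ and $H\in\mathbb R^{d\times k}$. For $t\in[0,1]$ and $\theta\in\Theta$, define

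$$x_i(t)=t\mu_{y_i}+\sqrt t\,\Sigma^{1/2}z_i,\qquad s_i=W^Tx_i(t)+be_{y_i}+\sqrt q\,\xi_i,\qquad G=\big(\nu\kappa M^T-\sqrt{\nu h}\,\Sigma^{1/2}H\big)P,$$

$$\mathcal E(W)=\sum_i\ell_{y_i}^v(s_i)+\frac\nu2\langle W,(\lambda I+a\Sigma)W\rangle+\langle G,W\rangle,\qquad F(t,\theta)=\frac1n\mathbb E\min_W\mathcal E(W).$$

At one end, $F(1,0)=\mathbb EL(\hat W)$. At $t=0$ the problem separates:

$$F(0,\theta)=\mathbb E\ell_1^v(be_1+\sqrt q\,\xi)+\min_w\Big\{\frac\lambda2\mathbb E|w|^2+\frac a2\mathsf s(w)^2+\kappa\,\mathsf b(w)-\sqrt h\,\mathsf g(w)\Big\}.\tag{9}$$

Indeed, the minimum in (9) and the contribution of $W$ to $F(0,\theta)$ both equal $-\frac1{2d}\operatorname{tr}\big(R(\kappa^2\Omega+h\Sigma/\alpha)\big)$.

From now on, $W$ is the minimizer of $\mathcal E$ and $x_i$ means $x_i(t)$. Let $u_i,p_i,D_i$ be the quantities of Lemma 1 at $s_i$. Let $X$ and $U$ have rows $x_i^T$ and $u_i^T$. The Hessian $\mathcal H$ of $\mathcal E$ satisfies

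$$\langle\Delta,\mathcal H\Delta\rangle\ge\sum_i(\Delta^Tx_i)^TD_i(\Delta^Tx_i)+\frac{\nu\lambda}2\|\Delta\|_F^2.\tag{10}$$

The inequality $\mathcal E(W)\le\mathcal E(0)$ gives

$$\|W\|_F^2\le\frac{C\|G\|_F^2}{(\nu\lambda)^2}+\frac C{\nu\lambda}\sum_i\big(\log k+|b|+\sqrt q\,\|\xi_i\|_{\max}\big).$$

Consequently,

$$\frac1k\mathbb E\|W\|_F^2\le K^C(1+|b|+\sqrt q).\tag{11}$$

By (10) and the implicit function theorem, $W$ is smooth in the Gaussian variables. All derivatives used below grow at most polynomially in those variables, locally uniformly in $(t,\theta)$. This justifies differentiation under the expectation and integration by parts.

Replacing $W$ by $WP$ changes only the quadratic term of $\mathcal E$ and cannot increase it. Hence $W\mathbf 1=0$. Also $U\mathbf 1=0$. The law of the problem is invariant under permutations of the classes, so there are scalars $\bar b,\bar q,\bar h$ with

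$$\mathbb E\,MW=\bar bP,\qquad\mathbb E\,W^T\Sigma W=\bar qP,\qquad\mathbb E\,U^TU=\nu\bar hP.$$

Here $\bar h=\mathbb E\|U\|_F^2/n\le2$. By (11),

$$\bar b^2+\bar q\le K^C(1+|b|+\sqrt q).\tag{12}$$

Call $\theta\in\Theta$ *admissible* if $|b|+q\le K^{C_1}$. The absolute constant $C_1$ is chosen so that the paths in Step 4 are admissible. That choice uses only (12) and Lemma 2.

**Lemma 3** (Entrywise concentration). *Put $\pi_c=\sum_ip_{ic}$ and $T=\max_c\max\{1,|W_c|,\sqrt{\pi_c/N}\}$. For $t\in[0,1]$ and admissible $\theta$, we have $\|T\|_{L^{2K}}\le K^C$. Moreover, each of*

$$\|MW-\bar bP\|_{\max},\qquad\|W^T\Sigma W-\bar qP\|_{\max},\qquad\|\nu^{-1}U^TU-\bar hP\|_{\max}$$

*has $L^2$ norm at most $K^Cd^{-1/2}$.*

*Proof.* Write $M=\Gamma\Omega^{1/2}/\sqrt d$ with $\Gamma$ standard Gaussian. Let a prime denote the derivative along a unit direction in the space of all standard Gaussians $(z_i,\Gamma,\xi_i,H)$. Each mean occurs $N\le\alpha d$ times in $X$, so

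$$\|X'\|_F\le K^C,\qquad\|G'\|_F\le K^C\sqrt\nu.$$

The minimizer satisfies $X^TU+\nu(\lambda I+a\Sigma)W+G=0$. Furthermore,

$$u_i'=D_is_i',\qquad s_i'=W'^Tx_i+f_i,\qquad f_i=W^Tx_i'+\sqrt q\,\xi_i'.$$

Differentiating the stationarity equation and pairing it with $W'$ yields

$$\sum_is_i'^TD_is_i'+\frac{\nu\lambda}2\|W'\|_F^2\le\sum_if_i^TD_is_i'-\langle W',X'^TU+G'\rangle.$$

By Cauchy–Schwarz, the left side is at most

$$\sum_if_i^TD_if_i+\frac2{\nu\lambda}\|X'^TU+G'\|_F^2.$$

Since $D_i\preceq\operatorname{diag}(p_i)$, the first term is at most $\sum_i\|f_i\|_{\max}^2\le2T^2\|X'\|_F^2+2q$. The absolute row sums of $U$ are at most $2$, and its absolute column sums are at most $N+\pi_c\le2NT^2$. Thus $\|U\|^2\le4NT^2$. We conclude that

$$\sum_is_i'^TD_is_i'+d\,\|W'\|_F^2\le K^CT^2.\tag{13}$$

We also have

$$|\pi_c'|=\Big|\sum_ie_c^TD_is_i'\Big|\le\sqrt{\pi_c}\,\Big(\sum_is_i'^TD_is_i'\Big)^{1/2}.$$

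Hence each of the $2k$ functions $|W_c|$ and $\sqrt{\pi_c/N}$ has gradient of norm at most $K^CT/\sqrt d$ almost everywhere. Their means are at most $K^C$, by class symmetry, (11), and $\sum_c\pi_c=n$.

We use the Maurey–Pisier inequality [23]: a locally Lipschitz function $f$ of a standard Gaussian vector satisfies $\|f-\mathbb Ef\|_{L^r}\le C\sqrt r\,\|\,|\nabla f|\,\|_{L^r}$ for $r\ge2$. For $r\ge K\ge\log k$, taking a maximum over at most $2k^2$ functions costs only a factor $(2k^2)^{1/r}\le C$. With $r=2K$ we obtain

$$\|T\|_{L^{2K}}\le K^C+K^Cd^{-1/2}\|T\|_{L^{2K}}.$$

This norm is finite, and (3) lets us absorb the last term into the left side. The first claim follows.

Finally, $D_i\preceq I$ and (13) give $\|U'\|_F\le K^CT$. Therefore

$$|(W^T\Sigma W)_{cl}'|+\nu^{-1}|(U^TU)_{cl}'|\le\frac{K^CT^2}{\sqrt d},\qquad|(MW)_{cl}'|\le\frac{K^CT(1+|\mu_c|)}{\sqrt d}.$$

Apply the same maximal inequality with $r=K$, and then Hölder's inequality. ∎

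We now differentiate $F$. Let $\sigma_j=\Sigma^{1/2}e_j$ for $j\le d$, and define the $k\times k$ matrices

$$(B_i)_{cl}=\langle x_ie_c^T,\mathcal H^{-1}(x_ie_l^T)\rangle,\qquad A=\sum_i(D_i-D_iB_iD_i),\qquad V_{cl}=\sum_j\langle\sigma_je_c^T,\mathcal H^{-1}(\sigma_je_l^T)\rangle.$$

The $i$-th summand of $A$ is the Hessian of $\min\mathcal E$ with respect to an additive shift of $s_i$. It is positive semidefinite because partial minimization preserves convexity. Hence $0\le\operatorname{tr}A\le n$. We also have $A\mathbf 1=0$. By (10),

$$\|B_i\|\le\frac{2|x_i|^2}{\nu\lambda},\qquad0\preceq V\preceq\frac{2\operatorname{tr}\Sigma}{\nu\lambda}I\preceq v_{\max}I.\tag{14}$$

Set

$$\bar\kappa=\frac1n\mathbb E\sum_iu_{iy_i}\in[-1,0],\qquad\bar a=\frac{\mathbb E\operatorname{tr}A}n\in[0,1],\qquad\bar v=\frac{\mathbb E\langle V,P\rangle}{k-1}\in[0,v_{\max}].$$

The function $F$ and the six barred quantities are continuous on $[0,1]\times\Theta$. Where $t,q,h>0$, the function $F$ is continuously differentiable. The envelope theorem, with integration by parts in $\xi_i$ and $H$, gives

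$$\partial_bF=\bar\kappa,\quad\partial_\kappa F=\bar b,\quad\partial_qF=\frac{\bar a}2,\quad\partial_aF=\frac{\bar q}2,\quad\partial_vF=-\frac{\bar h}2,\quad\partial_hF=-\frac{\bar v}2.\tag{15}$$

For the derivative in $t$, put $\omega_j=W^T\sigma_j$ and $\|\Delta\|_{\mathcal H^{-1}}^2=\langle\Delta,\mathcal H^{-1}\Delta\rangle$. Then

$$\frac{\partial^2\min\mathcal E}{\partial z_{ij}^2}=t\Big(\omega_j^TD_i\omega_j-\big\|\sigma_ju_i^T+x_i(D_i\omega_j)^T\big\|_{\mathcal H^{-1}}^2\Big).$$

Integrating by parts in the $z_{ij}$ and expanding the square gives

$$\partial_tF=\frac1n\mathbb E\sum_i\mu_{y_i}^TWu_i+\frac{\mathbb E\langle A,W^T\Sigma W\rangle}{2n}-\frac{\mathbb E\langle V,U^TU\rangle}{2n}-\frac{\mathbb E\operatorname{tr}(\mathcal H^{-1}\mathcal T)}n,\tag{16}$$

where $\mathcal T$ is the linear map on $\mathbb R^{d\times k}$ defined by $\mathcal T\Delta=\sum_ix_i(D_iW^T\Sigma\Delta u_i)^T$. We estimate the four terms at an admissible $\theta$.

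*First term.* Since $\|u_i\|_1\le2$ and $Pu_i=u_i$, it differs from $\bar\kappa\bar b$ by at most $2\,\mathbb E\|MW-\bar bP\|_{\max}\le K^Cd^{-1/2}$.

*Second term.* Lemma 1, (5), and (14) give $\|A\|_1\le K^C\sum_i(1+|x_i|^2/d)$, whose $L^2$ norm is at most $K^Cn$. Since $\langle A,P\rangle=\operatorname{tr}A$, the term differs from $\bar a\bar q/2$ by at most

$$\frac1{2n}\mathbb E\big[\|A\|_1\|W^T\Sigma W-\bar qP\|_{\max}\big]\le K^Cd^{-1/2}.$$

*Third term.* Let $E=\nu^{-1}U^TU-\bar hP$. We have $\|U^TU\|_1\le\sum_i\|u_i\|_1^2\le4n$, and the same bound holds for its mean. Hence $\|E\|_1\le8k$ and

$$\|E\|_*\le\sqrt k\,\|E\|_F\le\sqrt{k\|E\|_1\|E\|_{\max}}\le k\sqrt{8\|E\|_{\max}}.$$

The term therefore differs from $-\bar v\bar h/2$ by at most $v_{\max}\mathbb E\|E\|_*/(k-1)\le K^Cd^{-1/4}$.

*Fourth term.* For any vectors $f_i\in\mathbb R^k$, (10) and Cauchy–Schwarz give

$$\Big\|\sum_ix_i(D_if_i)^T\Big\|_{\mathcal H^{-1}}^2\le\sum_if_i^TD_if_i.$$

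Apply this to $\mathcal T\Delta$ and sum over an orthonormal basis of matrices $\Delta$. This yields

$$|\operatorname{tr}(\mathcal H^{-1}\mathcal T)|^2\le\operatorname{tr}(\mathcal H^{-1})\sum_i|u_i|^2\operatorname{tr}(D_iW^T\Sigma^2W)\le\frac{2dk}{\nu\lambda}\cdot2nK^2T^2.$$

The term is thus at most $K^C\sqrt{k/n}\le K^Cd^{-1/2}$ in absolute value.

These estimates give the following identity.

**Lemma 4** (Sum rule). *Let $\theta(\tau)$, $0\le\tau\le1$, be a continuously differentiable admissible path with $q,h>0$ for $\tau>0$. Evaluate the barred quantities at $(1-\tau,\theta(\tau))$. Then, up to an error of at most $\delta=K^Cd^{-1/4}$,*

$$F(1,\theta(0))=F(0,\theta(1))-\int_0^1\Big(\dot\kappa\dot b+\frac{\dot a\dot q}2-\frac{\dot v\dot h}2\Big)d\tau+\int_0^1\mathcal R\,d\tau,$$

*where*

$$\mathcal R=(\bar\kappa-\dot\kappa)(\bar b-\dot b)+\tfrac12(\bar a-\dot a)(\bar q-\dot q)-\tfrac12(\bar v-\dot v)(\bar h-\dot h).$$

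*Proof.* We have shown that $|\partial_tF-\bar\kappa\bar b-\bar a\bar q/2+\bar v\bar h/2|\le\delta$. Combine this with (15) to differentiate $F(1-\tau,\theta(\tau))$ on $(0,1)$, and integrate. ∎

#### 4) Matching upper and lower bounds

We choose two paths that control the sign of $\mathcal R$. Each solves a differential equation whose right side is continuous and, by (12), grows at most linearly. Extend the right side outside $\Theta$ by projecting onto $\Theta$. Peano's theorem then gives a solution on $[0,1]$. The ranges of the derivatives prescribed below show that it stays in $\Theta$.

*Upper bound.* Start at $\theta(0)=0$ and take

$$\dot b=b_*,\quad\dot q=q_*,\quad\dot\kappa=\bar\kappa,\quad\dot a=\bar a,\quad\dot h=\max\{\bar h,\gamma^2/v_{\max}^2\},\quad\dot v=\gamma/\sqrt{\dot h}.$$

Here $\dot h\le2$ and $\dot v\le v_{\max}$, and the path is admissible by Lemma 2. The first two products in $\mathcal R$ vanish. If $\dot h\ne\bar h$, then $\dot h>\bar h$ and $\dot v=v_{\max}\ge\bar v$. Thus $\mathcal R\le0$.

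Write $(b_*,q_*,v,\kappa,h,a)$ for the endpoint. Jensen's inequality gives $\int\dot v\dot h\le\gamma\sqrt h$ and $v\ge\gamma/\sqrt h$. In (9), choose $w=w_*$, and choose $\tilde s=s_*-v_*u_*$ in (4). Then

$$F(0,\theta(1))\le L_*+\frac{\gamma^2}{2v}+\frac{aq_*}2+\kappa b_*-\gamma\sqrt h.$$

Lemma 4 now gives

$$\mathbb EL(\hat W)\le L_*+\frac{\gamma^2}{2v}-\frac{\gamma\sqrt h}2+\delta\le L_*+\delta.\tag{17}$$

*Lower bound.* We include a perturbation, which will identify the minimizer. Let $|\eta_1|,|\eta_2|\le\lambda/(2K)$ and $0<\varepsilon\le1$. Start at $\theta_\eta=(0,0,0,\eta_1,0,\eta_2)$ and take

$$\dot\kappa=\kappa_*,\quad\dot h=h_*,\quad\dot b=\bar b,\quad\dot v=\bar v,\quad\dot q=\max\{\bar q,\varepsilon\},\quad\dot a=\beta/\sqrt{\dot q}.$$

By (12), the quantity $m=\sup_\tau(1+|b|+\sqrt q)$ satisfies $m\le K^C\sqrt m$. So the path is admissible, uniformly in $\varepsilon$. The first and third products in $\mathcal R$ vanish. Since $\bar a-\dot a\le1$ and $-\varepsilon\le\bar q-\dot q\le0$, we have $\mathcal R\ge-\varepsilon/2$.

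Write $(b,q,v,\kappa_*+\eta_1,h_*,a)$ for the endpoint. Jensen's inequality gives $\int\dot a\dot q\le\beta\sqrt q$ and $a\ge\eta_2+\beta/\sqrt q$. Choosing $u=u_*$ in (4) gives

$$\mathbb E\ell_1^v(be_1+\sqrt q\,\xi)\ge\kappa_*b+\beta\sqrt q-\frac{vh_*}2-\mathbb E\ell_1^*(u_*).$$

Insert these bounds into (9) and Lemma 4. The terms in $b$ and $v$ cancel, and the remaining terms in $q$ satisfy

$$\frac{\beta\sqrt q}2+\frac{\beta\,\mathsf s(w)^2}{2\sqrt q}\ge\beta\,\mathsf s(w).$$

The error $\delta$ does not depend on any upper bound for $a$, so we may let $\varepsilon\to0$. We obtain

$$\begin{aligned}
F(1,\theta_\eta)&\ge\inf_w\Big\{\mathcal G(w,u_*)+\eta_1\mathsf b(w)+\frac{\eta_2}2\mathsf s(w)^2\Big\}-\delta\\
&\ge L_*+\eta_1b_*+\frac{\eta_2q_*}2-K^C(\eta_1^2+\eta_2^2)-\delta.
\end{aligned}\tag{18}$$

For the last step, expand around $w_*$, use (8) and $|\eta_2|\|\Sigma\|\le\lambda/2$, and complete the square.

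**Theorem 1** (Characterization of softmax regression). *Assume (1)–(3), and let $b_*,q_*,L_*$ be given by the solution of (6). Then*

$$\mathbb E\,|L(\hat W)-L_*|\le K^Cd^{-1/4},$$

$$\mathbb E\,\|M\hat W-b_*P\|_{\max}+\mathbb E\,\|\hat W^T\Sigma\hat W-q_*P\|_{\max}\le K^Cd^{-1/8}.$$

*Proof.* Equations (17) and (18) with $\eta=0$ give $|\mathbb EL(\hat W)-L_*|\le\delta$. The gradient of $L(\hat W)$ in the standard Gaussian variables has norm at most $K^C\|U\hat W^T\|_F/n$. Since $|\hat Wu_i|\le2T$, this is at most $K^CT/\sqrt n$. The Poincaré inequality and Lemma 3 prove the first claim.

Now evaluate $\bar b$ and $\bar q$ at $(t,\theta)=(1,0)$. Using $\hat W$ as a trial point in the perturbed problem, (17) gives

$$F(1,\theta_\eta)\le L_*+\delta+\eta_1\bar b+\frac{\eta_2\bar q}2.$$

Compare this with (18) at $\eta=(\pm d^{-1/8},0)$ and $\eta=(0,\pm d^{-1/8})$, which are allowed by (3). We obtain $|\bar b-b_*|+|\bar q-q_*|\le K^Cd^{-1/8}$. Lemma 3 completes the proof. ∎

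### 3.2 Compact risk form

Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Corollary 1** (Test accuracy and test loss). *Under the assumptions of Theorem 1,*

$$\mathbb E\max_y\Big|\mathrm{Acc}_y-\int\phi(z)\,\Phi\Big(z+\frac{b_*}{\sqrt{q_*}}\Big)^{k-1}dz\Big|\le K^Cd^{-1/8},$$

$$\mathbb E\max_y\big|\mathrm{CE}_y-\mathbb E\ell_1(b_*e_1+\sqrt{q_*}\,\xi)\big|\le K^Cd^{-1/8}.$$

*Proof.* Condition on the means and the training data, and let $\varepsilon$ be the sum of the two entrywise errors in Theorem 1. The test logits of class $y$ have law $\mathcal N(\hat W^T\mu_y,\hat W^T\Sigma\hat W)$.

Interpolate the mean and covariance linearly to those of $\mathcal N(b_*Pe_y,q_*P)$. Since $\|\nabla\ell_y\|_1\le2$ and $\|\nabla^2\ell_y\|_1\le2$, the expected loss changes by at most $3\varepsilon$. Shift invariance of $\ell_y$ removes $P$, and the second claim follows.

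For the accuracy, consider the $k-1$ differences between a wrong logit and the correct one. Their means are within $2\varepsilon$ of $-b_*$. Their covariances are within $4\varepsilon$ of the entries of $q_*(I+\mathbf 1\mathbf 1^T)$. Set $\varepsilon_1=K^C\varepsilon$ with $C$ large, and suppose that $\varepsilon_1\le1/4$. Since $q_*\ge K^{-C}$, the standardized differences have correlations within $\varepsilon_1$ of $1/2$. Their thresholds are within $\varepsilon_1$ of $r_*=b_*/\sqrt{2q_*}$.

Slepian's inequality [24] states that, for centered Gaussian vectors with unit variances, the probability that all coordinates lie below a threshold is nondecreasing in the correlations. Hence

$$\Psi(\tfrac12-\varepsilon_1,r_*-\varepsilon_1)\le\mathrm{Acc}_y\le\Psi(\tfrac12+\varepsilon_1,r_*+\varepsilon_1),\qquad\Psi(\varrho,r)=\mathbb E\,\Phi\Big(\frac{r-\sqrt{1-\varrho}\,\max_{c\ge2}\xi_c}{\sqrt\varrho}\Big).$$

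For $\varrho\in[1/4,3/4]$ we have $|\nabla\Psi|\le C(1+|r|+\sqrt{\log k})$. Thus $|\mathrm{Acc}_y-\Psi(1/2,r_*)|\le K^C\varepsilon$. This bound is trivial if $\varepsilon_1>1/4$. Finally,

$$\Psi(1/2,r_*)=\mathbb P\Big(\xi_1+\frac{b_*}{\sqrt{q_*}}>\max_{c\ge2}\xi_c\Big),$$

which is the stated integral. ∎

## 4 An analytical connection between softmax regression and discriminant analysis

The predicted accuracy depends on a single ratio. By (6),

$$\frac{b_*^2}{q_*}=\frac{\big(\operatorname{tr}(\Omega R_*)\big)^2}{d\,\operatorname{tr}\big(\Sigma R_*(\Omega+\frac\chi\alpha\Sigma)R_*\big)},\qquad\chi=\frac{h_*}{\kappa_*^2}.\tag{19}$$

Consider the regularized discriminant weights $R_*\bar x_c$, where $\bar x_c$ is the empirical class mean and $R_*$ uses the *population* covariance. For these weights, the corresponding ratio is

$$\frac{(\mathbb E\,\mu_c^TR_*\bar x_c)^2}{\mathbb E\,\bar x_c^TR_*\Sigma R_*\bar x_c},$$

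which equals (19) with $\chi$ replaced by $k/(k-1)$. Since $u_*\perp\mathbf 1$, we always have $\chi\ge k/(k-1)$. So $\chi$ measures how many samples softmax regression loses relative to this rule. The loss disappears when there are many classes and $\alpha$ is small.

**Lemma 5** (Sample efficiency). *Suppose that $\Sigma\succ0$. Put $\rho^2=\operatorname{tr}(\Sigma^{-1}\Omega)/d$ and $\epsilon=\operatorname{cond}(\Sigma)^2\,\alpha(1+\alpha\rho^2)$, where $\operatorname{cond}$ is the condition number. Then, uniformly in $\lambda$,*

$$1\ge\frac1\chi\ge1-C\big(k^{-1}+\epsilon^{1/3}\big).$$

*Proof.* We drop the stars and may assume that $\epsilon\le1$. We have $\kappa^2\le h$ and $\|\Sigma R\|\le\operatorname{cond}(\Sigma)\,\alpha v$. Hence (6) gives

$$q\le h\|\Sigma R\|^2(\rho^2+1/\alpha)\le\epsilon hv^2.$$

Write $u=p-e_1$ and $\pi=1-p_1$. Since $\nabla^2\ell_1^v\preceq I/v$, the Poincaré inequality gives $\operatorname{Var}\pi\le q/v^2\le\epsilon h$.

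For $c,l\ge2$, Lemma 1 gives

$$\log(p_c/p_l)+v(p_c-p_l)=\sqrt q\,(\xi_c-\xi_l).$$

Thus $0\le p_c-p_l\le\sqrt{\epsilon h}\,(\xi_c-\xi_l)$ whenever $\xi_c\ge\xi_l$.

Split $\{2,\dots,k\}$ into $j\le k-1$ groups whose sizes differ by at most one. Let $\Delta$ be the difference between the largest and the smallest of the $j$ group maxima of $\xi$. Each maximum has variance at most one, and their means differ by at most one. So $\|\Delta\|_{L^2}\le3\sqrt j$.

The probabilities $p_c$ at the $j$ group maxima sum to at most $\pi$. Hence $\max_{c\ge2}p_c\le\pi/j+\sqrt{\epsilon h}\,\Delta$. Using $\mathbb E\pi^2\le h$, we obtain

$$h=\kappa^2+\operatorname{Var}\pi+\mathbb E\sum_{c\ge2}p_c^2\le\kappa^2+h\big(\epsilon+1/j+3\sqrt{\epsilon j}\big).$$

Take $j=\min\{k-1,\lceil\epsilon^{-1/3}\rceil\}$. ∎

## 5 An uncorrelated setup

For $\Sigma=I$ and $\Omega=\rho^2I$, formula (19) becomes

$$\frac{b_*^2}{q_*}=\frac{\rho^4}{\rho^2+\chi/\alpha}.\tag{20}$$

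Together with Lemma 5, this gives the sample complexity including its leading constant.

**Corollary 2** (Sharp sample size threshold). *Let $d,k\to\infty$ with $\max\{\log k,\lambda,1/\lambda\}\le d^{o(1)}$. Fix $S,r>0$, and suppose that*

$$\Sigma=I,\qquad\Omega=(2S\log k)\,I,\qquad n=(r+o(1))\frac{dk}{2\log k}.$$

1. *If $rS(S-1)>1$, then softmax regression satisfies $\min_y\mathrm{Acc}_y\to1$ in probability.*
2. *If $rS(S-1)<1$, then the expected accuracy of every classifier built from the training data, on a uniformly chosen test class, tends to $0$.*

*Proof.* Condition (3) holds with $K=d^{o(1)}$. We have $\alpha\to0$ and $\alpha\rho^2\to rS$, so Lemma 5 gives $\chi\to1$. By (20),

$$\frac{b_*^2}{2q_*\log k}\longrightarrow\zeta=\frac{S^2}{S+1/r}.$$

The sign of $\zeta-1$ is the sign of $rS(S-1)-1$. Since $\max_{c\ge2}\xi_c/\sqrt{2\log k}\to1$ in probability, Corollary 1 proves the first claim.

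For the second claim, we use the standard likelihood ratio converse from channel coding. Given the training data, $\mu_c\sim\mathcal N(m_c,\varsigma^2I)$ with $\varsigma^2=(d/\rho^2+N)^{-1}$. The posterior mean $m_c$ is a centered isotropic Gaussian vector with $\mathbb E|m_c|^2=\rho^4/(\rho^2+d/N)$. Hence $|m_c|^2/(2\log k)\to\zeta<1$ in probability.

Given the training data, a test point of class $c$ has the density $f_c$ of $\mathcal N(m_c,(1+\varsigma^2)I)$. Let $f_0$ be the density of $\mathcal N(0,(1+\varsigma^2)I)$. For any disjoint decision regions $\mathcal A_1,\dots,\mathcal A_k$,

$$\frac1k\sum_c\int_{\mathcal A_c}f_c\le\frac1{\log k}+\frac1k\sum_c\mathbb P_{f_c}\Big(\frac{f_c}{f_0}>\frac k{\log k}\Big).$$

Under $f_c$, the log-likelihood ratio has law $\mathcal N(E_c/2,E_c)$ with $E_c=|m_c|^2/(1+\varsigma^2)\le|m_c|^2$. Since $\zeta<1$ and the classes are exchangeable, the expectation of the right side tends to $0$. Randomized classifiers are covered by conditioning on their randomness. ∎

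## 6 Conclusion

We determined the training objective, test loss, and test accuracy of softmax regression on correlated Gaussian mixtures with up to $\exp(d^c)$ classes. When $k\gg d$, the covariance of the logits is spectrally far from its mean. Its entries nevertheless concentrate, and the softmax loss is sensitive only to entrywise errors. In the uncorrelated case, the resulting formula shows that softmax regression attains the optimal sample size threshold without tuning the ridge parameter within the range $d^{\pm o(1)}$.

The proof uses balanced classes and exchangeable means, both to reduce the dual to scalars and to bound the individual weight vectors. Unequal class frequencies, the unregularized problem, and a bounded number of samples per class are not covered. We have not tried to optimize the exponents in the error bounds.
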